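# A MORSE THEORY FOR THE SPECTRAL ABSCISSA OF GENERIC MATRIX FAMILIES: $\mathcal U$-HESSIANS; JORDAN BLOCKS AND THE $\mathcal V$-INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sublevel sets of the spectral abscissa of a generic smooth family of real or complex matrices change with the level. Generic means after almost any constant shift and linear tilt, which covers almost every affine family. The function need not be Lipschitz, and its active eigenvalues may have any Jordan structure. Nevertheless, when the region between two levels is compact, each stationary point in it contributes, up to homotopy, either nothing or a single sphere. A test on its multiplier decides which. The dimension of the sphere is the number of negative eigenvalues of the $\mathcal U$-Hessian plus a $\mathcal V$-index. For real families the $\mathcal V$-index is $\sum_{i<j}\min(s_i,s_j)$, where the $s_i$ are the sizes of the Jordan blocks of the real active eigenvalue. For complex families it is zero. Consequences include Morse inequalities for stability regions and a list of the passes at which components of sublevel sets can merge.

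**Key words.** spectral abscissa, $\mathcal{VU}$-decomposition, Morse theory, Jordan form, Conley index.

**AMS subject classifications.** Primary: 49J52, 58E05; Secondary: 15A18, 90C31, 37B30

## 1. Introduction and motivation.

At a nondegenerate stationary point of a smooth function, the number of negative Hessian eigenvalues tells how the sublevel sets change. It distinguishes minimizers from passes and from higher saddles. One would like a second-order theory of structured nonsmooth functions to give the same information.

Mifflin and Sagastizábal [18] extended $\mathcal{VU}$-theory to functions that need be neither convex nor Lipschitz. Such a function is smooth along trajectories tangent to a subspace $\mathcal U$, and its curvature there is given by $\mathcal U$-Hessians. They point out that, without convexity, the sharp behavior along $\mathcal V=\mathcal U^\perp$ can point downward. So a $\mathcal U$-Hessian alone cannot classify a stationary point. One also needs to count the descending directions in $\mathcal V$.

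We supply this count for the function behind the first example of [18]. The *spectral abscissa* $\alpha(X)$ is the largest real part of the eigenvalues of a matrix $X$. For a smooth family of matrices $A(x)$, let $f=\alpha\circ A$. The set $\{f<0\}$ is the stability region of the system $\dot y=A(x)y$, and minimizing $f$ is a basic design problem [8]. Stability regions can have very many components [13].

Call $\bar x$ stationary if $f$ has zero derivative along the manifold on which the active Jordan structure stays constant. Such a point has a multiplier matrix and a $\mathcal U$-Hessian $H$. Theorem 5.4 shows that a nondegenerate stationary point is homotopically invisible unless its multiplier passes an explicit positivity test. If it does, the point acts like a smooth critical point of index
$$
\iota(\bar x)=\#\{\text{negative eigenvalues of }H\}+\sum_{i<j}\min(s_i,s_j).\tag{1.1}
$$
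Here the $s_i$ are the sizes of the Jordan blocks of the real active eigenvalue of a real family. The sum is zero if there is no such eigenvalue or if the family is complex. By Theorem 6.1, all stationary points are nondegenerate after almost any shift and tilt. Theorem 6.2 then gives Morse inequalities, under the usual compactness assumption. Degenerate stationary points, which specially structured families can have, are not classified here.

The second term in (1.1) cannot be perturbed away. Every Jordan structure of the real eigenvalue occurs at such a point for an open set of affine families. Moreover, the only pass between two minimizers can be of this kind, and can fail to be stationary for the limiting subdifferential.

Earlier variational work on $\alpha$ is mainly concerned with subgradients and minimizers. Burke and Overton [9] found its regular subgradients at complex matrices. They showed that $\alpha$ is subdifferentially regular exactly when each active eigenvalue has one Jordan block. That case is developed further in [6], [7], [17]. Grundel and Overton [16] found all subgradients for the simplest eigenvalue that is both derogatory and defective.

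Morse theory for piecewise smooth functions is given in [1]. Stratified Morse theory [15] splits local data into a tangential and a normal part, but leaves the normal part to be computed in each problem. The closest precedent for our result is due to Berkolaiko and Zelenko [3], who made that computation for the eigenvalues of generic self-adjoint families. Those eigenvalues are Lipschitz, and there is no Jordan structure. We know of no corresponding result for general matrices.

Several of our tools are borrowed: the normal form of Arnold [2] and Galin [14], the Conley index [10], and the smoothed abscissa of [20]. The step that produces the sum in (1.1) uses a one-parameter group of similarities that expands some directions and contracts others. This is the idea of hyperbolic localization in sheaf theory [5]. We prove an elementary version for continuous functions.

Section 2 sets up the structure and its $\mathcal{VU}$-decomposition. Section 3 has three examples, the last of which is followed through the paper. Section 4 defines an index for continuous functions and proves the localization lemma. The index formula is proved in Section 5 and the global results in Section 6.

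Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathbb M=\mathbb F^{n\times n}$ is a real vector space with the nondegenerate pairing $\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}(YZ)$. We write $[B,X]=BX-XB$, and $|\cdot|$ is the Euclidean or Frobenius norm. Smooth means $C^\infty$. The pointed $k$-sphere is $\mathbb S^k$, and $\vee$ and $\wedge$ denote wedge and smash products.

## 2. Matrix structure and space decomposition.

Let $\Omega\subset\mathbb R^p$ be a smooth $d$-dimensional submanifold without boundary, for example an open set. Let $A:\Omega\to\mathbb M$ be smooth and $f=\alpha\circ A$. In local arguments we treat $\Omega$ as an open subset of $\mathbb R^d$.

### 2.1. Active type.

An eigenvalue $\lambda$ of $X$ is *active* if $\operatorname{Re}\lambda=\alpha(X)$, and *nonderogatory* if it has just one Jordan block. Let $P_\lambda$ be its spectral projector. Sums over $\lambda$ always run over the active eigenvalues. Put $P_{\rm act}=\sum P_\lambda$ and $P_{\rm in}=I-P_{\rm act}$, and call the range of $P_{\rm act}$ the active subspace.

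When $\mathbb F=\mathbb R$, at most one active eigenvalue is real, and we call it *pinned*. When $\mathbb F=\mathbb C$, no eigenvalue is called pinned.

The *type* of $X$ is the unordered list of the Jordan structures of its active eigenvalues, with the pinned one marked. There are finitely many types. Let $\mathcal M(X)$ be the semialgebraic set of matrices with the type of $X$. Define
$$
T(X):=\Big\{[B,X]+\sum c_\lambda P_\lambda+P_{\rm in}EP_{\rm in}\Big\}.\tag{2.1}
$$
Here $B$ and $E$ range over $\mathbb M$. The vector $c=(c_\lambda)$ ranges over complex vectors whose entries have a common real part, written $\operatorname{Re}c$, and which satisfy $c_{\bar\lambda}=\overline{c_\lambda}$ when $\mathbb F=\mathbb R$.

Fix $\bar X$ and a Jordan basis of its active subspace. When $\mathbb F=\mathbb R$, take the basis to be real for the pinned eigenvalue and conjugate for conjugate eigenvalues. Let $N$ be the nilpotent part of $\bar X$ on this subspace and $N'$ its transpose in this basis, both extended by zero. Define
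$$
\mathcal S:=\Big\{v\in\mathbb M:\ v=\sum P_\lambda vP_\lambda,\ \ [v,N']=0,\ \ \operatorname{Im}\operatorname{tr}(vP_\lambda)=0\ \text{for all active }\lambda,\ \ \operatorname{Re}\operatorname{tr}v=0\Big\}
$$
and $\psi(v):=\alpha(\bar X+v)$ for $v\in\mathcal S$. The following is a form of the results in [2], [14].

**LEMMA 2.1.** *The following hold:*

(i) $\mathbb M=T(\bar X)\oplus\mathcal S$.

(ii) *There are smooth functions $B,c,E,v$ of $X$ near $\bar X$, vanishing at $\bar X$ and with $v\in\mathcal S$, such that*
$$
X=e^{B}\Big(\bar X+\sum c_\lambda P_\lambda+P_{\rm in}EP_{\rm in}+v\Big)e^{-B},\qquad \alpha(X)=\operatorname{Re}c+\psi(v).\tag{2.2}
$$

(iii) *Near $\bar X$, $\mathcal M(\bar X)=\{v=0\}$. Thus $\mathcal M(\bar X)$ is a submanifold with tangent spaces (2.1), and $\alpha$ is smooth on it, with derivative $\operatorname{Re}c$.*

*Proof.* Decompose matrices into blocks according to the generalized eigenspaces of $\bar X$. Off-diagonal blocks lie in the range of $B\mapsto[B,\bar X]$. On an active diagonal block, the matrices commuting with $N'$ form the orthogonal complement of that range, for the Frobenius product in the Jordan basis. Splitting off the matrices $\sum c_\lambda P_\lambda$ gives (i).

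Restrict $B$ and $E$ to subspaces on which the parameterization (2.1) is bijective. The inverse function theorem gives the first equality in (2.2). The second holds because inactive eigenvalues remain inactive.

If $v=0$, then $X$ has the type of $\bar X$. Conversely, suppose a nearby $X$ has that type. The number and total multiplicity of the active eigenvalues are unchanged. So on the range of each $P_\lambda$ the matrix $N+v$ has a single eigenvalue, and these eigenvalues have equal real parts. The trace conditions defining $\mathcal S$ force them to be zero.

Ranks of powers cannot decrease under small perturbations, and their totals over $\lambda$ are fixed by the type. Hence $N+v$ is similar to $N$ on each of these ranges. The similarity class of $N$ there is a submanifold whose tangent space is complementary to the matrices commuting with $N'$. Since $v$ is small, $v=0$. □

### 2.2. Relation to $\mathcal{VU}$-decomposition.

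Let $\bar X=A(\bar x)$. We say that $A$ is *transversal* at $\bar x$ if
$$
\operatorname{range}DA(\bar x)+T(\bar X)=\mathbb M .
$$
Then $A^{-1}(\mathcal M(\bar X))$ is a manifold near $\bar x$, the *active manifold*. Let $\mathcal U$ be its tangent space at $\bar x$ and $\mathcal V:=\mathcal U^\perp$. The $\mathcal U$-component $u$ of $x-\bar x$ and the matrix $v=v(A(x))$ together form local coordinates. In them, by (2.2),
$$
f=\varphi(u,v)+\psi(v),\qquad \varphi\ \text{smooth},\quad \varphi(0,0)=0.\tag{2.3}
$$
The map $u\mapsto(u,0)$ plays the role of a smooth trajectory in [18].

A transversal point $\bar x$ is *stationary* if $\nabla_u\varphi(0,0)=0$. Its *$\mathcal U$-Hessian* is then $H:=\nabla^2_{uu}\varphi(0,0)$.

The matrices $Y$ for which $\langle Y,\cdot\rangle$ equals $\operatorname{Re}c$ on $T(X)$ form the affine space
$$
\mathcal Y(X)=\{Y\in\mathbb M:\ [X,Y]=0,\ \ YP_{\rm in}=0,\ \ \operatorname{tr}(YP_\lambda)\in\mathbb R\ \text{for all active }\lambda,\ \ \operatorname{tr}Y=1\}.
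$$
Stationarity says that $\operatorname{Re}c$ vanishes on $T(\bar X)\cap\operatorname{range}DA(\bar x)$. So it is equivalent to the existence of $Y\in\mathcal Y(\bar X)$ with
$$
\langle Y,DA(\bar x)w\rangle=0\quad\text{for all }w.\tag{2.4}
$$
By transversality this *multiplier* $Y$ is unique. No sign restriction on it has been imposed yet. Differentiating (2.2) and using (2.4) gives
$$
D\varphi(0,0)(u,v)=-\langle Y,v\rangle .\tag{2.5}
$$
Differentiating twice along the active manifold gives, for $w\in\mathcal U$,
$$
w^\top Hw=\big\langle Y,\ D^2A(\bar x)(w,w)-[\dot B,[\dot B,\bar X]]\big\rangle ,
$$
where $\dot B$ is the derivative of $B(A(x))$ in the direction $w$.

**LEMMA 2.2.** *Let $A_\tau(x)$ be smooth in $(x,\tau)$, and let $A_{\bar\tau}$ be transversal at $\bar x$. Then transversality holds at all nearby $(x,\tau)$. Suppose also that $(x_k,\tau_k)\to(\bar x,\bar\tau)$ and that $x_k$ is stationary for $A_{\tau_k}$ with multiplier $Y_k$. Then $\bar x$ is stationary for $A_{\bar\tau}$, and $Y_k$ converges to its multiplier.*

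*Proof.* Let $X=A_\tau(x)$ and $\bar X=A_{\bar\tau}(\bar x)$. Let $\tilde P_\lambda$ and $\tilde P_{\rm in}$ be the spectral projectors of $X$ for its eigenvalues near, respectively, the active eigenvalue $\lambda$ and the inactive eigenvalues of $\bar X$. Consider the linear map
$$
L_{x,\tau}(w,B,c,E):=DA_\tau(x)w+[B,X]+\sum c_\lambda\tilde P_\lambda+\tilde P_{\rm in}E\tilde P_{\rm in}.
$$
The sum of the last three terms belongs to $T(X)$, and the derivative of $\alpha|_{\mathcal M(X)}$ along it is $\operatorname{Re}c$. The map depends continuously on $(x,\tau)$. It is onto at $(\bar x,\bar\tau)$, and hence nearby, which proves transversality.

A multiplier solves $\langle Y,L_{x,\tau}(w,B,c,E)\rangle=\operatorname{Re}c$ for all $(w,B,c,E)$. Since $L_{x,\tau}$ has a continuous right inverse, $Y_k$ converges to a solution of this system at $(\bar x,\bar\tau)$. □

### 2.3. Essential and removable multipliers.

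Call $Y\in\mathcal Y(X)$ *split* if

(a) every active eigenvalue that is not pinned is nonderogatory, and

(b) on the generalized eigenspace of the pinned eigenvalue, if there is one, $Y$ has as many distinct real eigenvalues as $X$ has Jordan blocks.

In (b) the generalized eigenspaces of $Y$ are real and $X$-invariant, so each carries exactly one Jordan block of $X$. Thus a split $Y$ decomposes the active subspace into subspaces $E_i$, of dimensions $s_i$, on which $X=\lambda_iI+N_i$ is one Jordan block and
$$
Y|_{E_i}=\sum_{k=1}^{s_i}y_{ik}N_i^{k-1}=\mu_iI+\theta_iN_i+\cdots .\tag{2.6}
$$
The $\mu_i$ are real, and $\theta_i$ is defined when $s_i\ge2$. When $Y$ is split, we always construct $\mathcal S$ from Jordan bases of the $E_i$.

We call $Y\in\mathcal Y(X)$

- *essential* if it is split, every $\mu_i>0$, and $\operatorname{Re}\theta_i>0$ whenever $s_i\geq2$;
- *removable* if it has an eigenvalue outside $[0,\infty)$, or if it is split and some $\operatorname{Re}\theta_i<0$;
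- *isolating* if every pair $(X',Y')$ close enough to $(X,Y)$ with $Y'\in\mathcal Y(X')$ has $X'\in\mathcal M(X)$.

**LEMMA 2.3.** *An essential $Y\in\mathcal Y(X)$ is isolating. Moreover, $Y'\in\mathcal Y(X')$ is essential whenever $(X',Y')$ is close enough to $(X,Y)$.*

*Proof.* Since $Y$ is invertible on the active subspace and $Y'$ vanishes on the inactive subspace of $X'$, all eigenvalues of $X'$ near the $\lambda_i$ are active.

The matrices $X'$ and $Y'$ commute. Products of their spectral projectors therefore give subspaces $E_i'$ near $E_i$ that are invariant under both, and that are real when $\lambda_i$ is pinned. A cyclic vector persists under perturbation. So $X'|_{E_i'}$ has one Jordan block per eigenvalue, and $Y'=q_i(X')$ on $E_i'$, where $q_i$ is a polynomial close to $\sum_ky_{ik}(z-\lambda_i)^{k-1}$.

Suppose $\lambda_i$ is not pinned and $X'|_{E_i'}$ has eigenvalues $z\ne z'$. Then $z-z'$ is imaginary, while $q_i(z)$ and $q_i(z')$ are real by the trace conditions in $\mathcal Y(X')$. So $(q_i(z)-q_i(z'))/(z-z')$ is imaginary. But this quotient is close to $\theta_i$, a contradiction.

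Next suppose $X'$ has a nonreal eigenvalue $z$ near the pinned eigenvalue, with multiplicity $m_i$ on $E_i'$. If $m_i>0$, then $q_i$ is real and $s_i\ge2$. The trace condition at $z$ gives
$$
0=\sum_i m_i\,\frac{\operatorname{Im}q_i(z)}{\operatorname{Im}z}=\sum_i m_i\,\frac{q_i(z)-q_i(\bar z)}{z-\bar z}.
$$
Each quotient that occurs is close to $\theta_i>0$, again a contradiction. Hence the eigenvalues near the pinned one are real and, being active, equal.

So each $E_i'$ carries one Jordan block and $X'$ has the type of $X$. The matrix $Y'$ is split, and its coefficients in (2.6) are close to those of $Y$. □

A stationary point is *nondegenerate* if $H$ is nonsingular and its multiplier is either essential, or removable and isolating. In the first case we call the point essential.

The *$\mathcal V$-index* is
$$
\nu:=\sum_{i<j}\min(s_i,s_j),
$$
where the sum is over the Jordan blocks of the pinned eigenvalue. It is zero if no eigenvalue is pinned. The index $\iota(\bar x)$ of an essential point is given by (1.1).

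## 3. Specific families.

All three examples have $\mathbb F=\mathbb R$.

*Example 3.1.* Let $A(x)=\begin{pmatrix}0&1\\-1&-2x\end{pmatrix}$ and $\bar x=1$, as in [8] and [18]. Then $A(\bar x)=-I+N$ is one Jordan block, $\mathcal U=\{0\}$, and $Y=\frac12I+\frac12N$. The point is essential, of index $0$.

*Example 3.2.* Let $N$ be nilpotent with Jordan blocks $N_i$ of arbitrary sizes $s_i$. Choose distinct $\mu_i>0$ with $\sum s_i\mu_i=1$, and let $Y=\bigoplus(\mu_iI+N_i)$. The affine family
$$
A(v)=N+v-\langle Y,v\rangle I,\qquad v\in\mathcal S,
$$
has $n+2\nu-1$ parameters. The origin is an essential point with multiplier $Y$, with $\mathcal U=\{0\}$ and with index $\nu$. Every nearby affine family meets $\mathcal M(N)$ transversally at a nearby point. By Lemmas 2.2 and 2.3, that point is again essential of index $\nu$.

*Example 3.3.* For $x\in\mathbb R^3$ let
$$
A(x)=\begin{pmatrix}x_1&x_2\\x_3&-x_1\end{pmatrix}+\big(|x|^2-\tfrac12x_1\big)I .
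$$
With $\Delta=x_1^2+x_2x_3$ we have $f(x)=\sqrt{\max(\Delta,0)}+|x|^2-\frac12x_1$. Since $I\in T(X)$ for every $X$, the family is transversal everywhere. Its active manifolds are $\{\Delta<0\}$, $\{\Delta>0\}$, $\{\Delta=0\}\setminus\{0\}$ and $\{0\}$.

On the first three, stationarity reads
$$
\theta\,(2x_1,x_3,x_2)+2x=(\tfrac12,0,0),
$$
with $\theta=0$, with $\theta=1/(2\sqrt\Delta)$, and with $\theta$ free, respectively. The last two components force $x_2=x_3=0$ or $\theta=\pm2$. Checking these cases leaves only $x^\pm=\frac1{12}(1,\pm1,\mp1)$, where $\Delta=0$ and $\theta=2$. There $w^\top Hw=6w_1^2+2(w_2+w_3)^2$ on the plane $2w_1=\pm(w_2-w_3)$, so $H$ is positive definite. Table 3.1 lists all of the stationary points. Each is essential.

| point | $f$ | block sizes | multiplier | $\dim\mathcal U$ | $\nu$ | $\iota$ |
|---|---|---|---|---|---|---|
| $x^\pm$ | $-1/48$ | $2$ | $\frac12I+2N$ | 2 | 0 | 0 |
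| $0$ | $0$ | $1,1$ | $\operatorname{diag}(\frac34,\frac14)$ | 0 | 1 | 1 |

TABLE 3.1. *Stationary points for Example 3.3.*

## 4. Descent fields and the index.

### 4.1. An index for continuous functions.

Let $F$ be continuous. A smooth vector field $\xi$ is a *descent field* for $F$ if, near each point of its domain, there is a constant $\gamma>0$ such that $F(x(t))+\gamma t$ is nonincreasing along trajectories.

This is equivalent to the local inequality $\xi\cdot\nabla F\le-\gamma$ in the sense of distributions. Indeed, if $\Phi_t$ is the local flow, then $\frac{d}{dt}(F\circ\Phi_t)=(\xi\cdot\nabla F)\circ\Phi_t$ as distributions. The inequality is linear in $\xi$. So descent fields can be averaged, and can be patched by partitions of unity.

We use the following facts about the Conley index; see [10], [19]. An *isolated invariant set* of a flow is the union of the complete orbits in some compact set, provided that this union lies in the interior. It has a compact *index pair* $(W,W^-)$, where $W^-$ is the exit set. Its *index* is the pointed homotopy type of $W/W^-$.

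- The index does not depend on the pair.
- It is constant in a continuous family of flows with a common isolating neighborhood.
- Disjoint unions give wedges, and product flows give smash products.
- A hyperbolic equilibrium with $k$ unstable directions has index $\mathbb S^k$.
- The flow induces a continuous semiflow on $W/W^-$, in which an orbit is sent to the base point when it leaves $W\setminus W^-$.

Say that $\bar x$ is *isolated for $F$* if $F$ has a descent field on a punctured neighborhood of $\bar x$. Multiply the field by a positive function that decays fast enough at $\bar x$, so that it extends smoothly by zero. Then $F$ decreases strictly along nonconstant orbits. Hence a half-orbit that stays in a small closed ball about $\bar x$ tends to $\bar x$, and the only complete orbit in the ball is $\bar x$ itself.

Define $\operatorname{Ind}(F,\bar x)$ to be the Conley index of $\{\bar x\}$. Any two such fields are joined by a segment of such fields, so the index depends only on $F$. It is called *trivial* if it is the homotopy type of a point.

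**LEMMA 4.1.** *The index has the following properties.*

(i) *Let $F_\tau(x)$ be continuous in $(x,\tau)$, $\tau\in[0,1]$, and let $O$ be a neighborhood of $\bar x$. Suppose that near each $(x,\tau)$ with $x\in O\setminus\{\bar x\}$ there is a field $\xi_\tau$, smooth in both variables, with $\xi_\tau\cdot\nabla F_\tau\le-\gamma$ for some constant $\gamma>0$. Then $\operatorname{Ind}(F_\tau,\bar x)$ does not depend on $\tau$.*

(ii) *If $\bar x_j$ is isolated for $F_j$, $j=1,2$, then the index of $F_1(x_1)+F_2(x_2)$ at $(\bar x_1,\bar x_2)$ is the smash product of the two indices. A nondegenerate quadratic form with $k$ negative eigenvalues has index $\mathbb S^k$ at $0$.*

(iii) *If $\bar x$ is isolated for $F$ and is a local minimizer, its index is $\mathbb S^0$.*

(iv) *Let $\bar x$ be isolated for $F$. Suppose $\eta(x,t)$ is continuous for $x$ near $\bar x$ and small $t\ge0$, with $\eta(x,0)=x$ and $F(\eta(x,t))<F(x)$ for $t>0$. Then the index is trivial.*

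*Proof.* For (i), patch the fields by a partition of unity in $(x,\tau)$, rescale near $\bar x$, and use continuation. For (ii), use the product flow and the negative gradient flow, respectively.

In (iii) the minimizer is strict, since descent is possible from all other nearby points. So the part $W$ of a slightly higher sublevel set that lies in a small ball is a compact, forward invariant neighborhood of $\bar x$. Thus $(W,\emptyset)$ is an index pair. The flow carries $W$ in finite time into a ball contained in $W$. Hence $W$ is contractible, and the index is $\mathbb S^0$.

For (iv), take an index pair in a small ball. Let $W'$ be the closure of $W\setminus W^-$ and let $\Psi_t$ be the semiflow on $W/W^-$. Let $\chi\ge0$ be a small continuous bump function with $\chi(\bar x)>0$. Define $\eta_1(x)=\eta(x,\chi(x))$, extended by the identity. If $\chi$ and its support are small enough, $\eta_1$ induces a self-map of $W/W^-$ that is homotopic to the identity.

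Let $C_t$ be the set of points whose backward orbit stays in $W'$ for time $t$. These compact sets decrease to the set of points whose whole backward orbit stays in $W'$. Each such point other than $\bar x$ has $F<F(\bar x)$. So for large $t$,
$$
C_t\subset\{\chi>0\}\cup\{F<F(\bar x)\}.
$$
Hence $\eta_1(C_t)$ is a compact subset of $\{F<F(\bar x)\}$. No orbit starting there can tend to $\bar x$, so all of these orbits leave $W'$ within a common time $t'$. The map $\Psi_{t'}\circ\eta_1\circ\Psi_t$ is therefore constant. It is also homotopic to the identity. □

Deformations of the kind in (iv) underlie the weak slope of [11].

### 4.2. Localization.

The next result computes an index from the restriction of a function to the fixed subspace of a symmetry.

**LEMMA 4.2.** *Let $K$ be a linear map on a real vector space $S$ of finite dimension, diagonalizable over $\mathbb R$. Write $S=S_0\oplus S_+\oplus S_-$ according to its zero, positive and negative eigenvalues. Let $h:S\to\mathbb R$ be continuous. Suppose that*

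(a) *$h$ is invariant under $e^{tK}$ for all real $t$;*

(b) *$h$ is invariant under a finite linear group whose fixed subspace is $S_0$;*

(c) *$0$ is isolated for $h$.*

*Then $0$ is isolated for $h|_{S_0}$, and*
$$
\operatorname{Ind}(h,0)=\mathbb S^{\dim S_+}\wedge\operatorname{Ind}(h|_{S_0},0).
$$

*Proof.* Average a descent field for $h$ over the finite group. The resulting descent field $\xi$, defined on a punctured neighborhood of $0$, is tangent to $S_0$ at points of $S_0$. Its restriction shows that $0$ is isolated for $h|_{S_0}$.

Use a Euclidean norm for which $K$ is symmetric. Write $v=v_0+v'$ with $v'=v_++v_-$, and define
$$
J_\sigma v:=v_0+\sigma v',\qquad q(v):=|v_-|^2-|v_+|^2,\qquad h_{\rho,\sigma}:=h\circ J_\sigma+\rho\,q .
$$
Move $(\rho,\sigma)$ along the segment from $(0,1)$ to $(1,1)$, and then along the segment to $(1,0)$. On each segment we verify the hypothesis of Lemma 4.1(i) at every small $v\ne0$. There are three cases.

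If $\rho=0$, then $\sigma=1$. The field $\xi$ remains a descent field near $v$ for all small $\rho$.

If $\rho>0$ and $v'\ne0$, use the field $v\mapsto Kv$. Along it $h\circ J_\sigma$ is constant by (a), and $q$ has a negative derivative.

If $v'=0$, use $\xi_\sigma:=J_\sigma^{-1}\circ\xi\circ J_\sigma$. The component of $\xi$ in $S_+\oplus S_-$ vanishes on $S_0$, so $\xi_\sigma$ extends smoothly to $\sigma=0$. For every $\sigma\in[0,1]$, the map $J_\sigma$ sends trajectories of $\xi_\sigma$ to trajectories of $\xi$. So $h\circ J_\sigma$ decreases near $v$ at a rate that is uniform in $\sigma$. The derivative of $q$ along $\xi_\sigma$ tends to zero with $v'$, uniformly in $\sigma$. Thus $\xi_\sigma$ has the required property near $v$.

It follows that $h=h_{0,1}$ has the same index as $h_{1,0}(v)=h(v_0)+q(v')$. Lemma 4.1(ii) completes the proof. □

## 5. The index of a nondegenerate stationary point.

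At a transversal point that is not stationary, $f$ has a local descent field. In the coordinates (2.3), take the constant field $(-\nabla_u\varphi(0,0),0)$, along which $\psi$ does not change. If $A$ depends smoothly on a parameter, so do these coordinates and this field.

### 5.1. Separating $\mathcal U$ from $\mathcal V$.

For a stationary point with multiplier $Y$, define
$$
h(v):=\alpha(\bar X+v)-\langle Y,v\rangle,\qquad v\in\mathcal S.
$$

**LEMMA 5.1.** *Let $\bar x$ be stationary with an isolating multiplier. Suppose $H$ is nonsingular with $k$ negative eigenvalues. Then there is no other stationary point near $\bar x$, the point $0$ is isolated for $h$, and*
$$
\operatorname{Ind}(f,\bar x)=\mathbb S^k\wedge\operatorname{Ind}(h,0).
$$

*Proof.* By Lemma 2.2, stationary points near $\bar x$ have multipliers near $Y$. Since $Y$ is isolating, these points lie on the active manifold of $\bar x$. Since $H$ is nonsingular, they equal $\bar x$.

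For $\tau\in[0,1]$ put
$$
\varphi_\tau:=(1-\tau)\varphi+\tau\big(\tfrac12u^\top Hu-\langle Y,v\rangle\big),\qquad A_\tau(u,v):=\bar X+v+\varphi_\tau(u,v)I .
$$
Then $\alpha\circ A_0=f$ near the origin, and $\alpha\circ A_1=\frac12u^\top Hu+h(v)$. Each $A_\tau$ is transversal at the origin, with active manifold $\{v=0\}$ and $\mathcal U$-Hessian $H$. By (2.5), its multiplier is $Y$.

Lemma 2.2 allows $\tau$ to vary, so the argument of the first paragraph holds uniformly in $\tau$. Thus, on one punctured neighborhood of the origin, all points are transversal and nonstationary for all $A_\tau$. Lemma 4.1(i) now applies.

The same argument, applied to the family $\bar X+v-\langle Y,v\rangle I$, shows that $0$ is isolated for $h$. Lemma 4.1(ii) gives the formula. □

### 5.2. Split multipliers.

Let $Y$ be split. Let $\mathcal S_0$ consist of those $v\in\mathcal S$ that map each $E_i$ into itself, and let $h_0:=h|_{\mathcal S_0}$.

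For $v\in\mathcal S_0$, the block $v_i=v|_{E_i}$ is a polynomial in the transpose of $N_i$. On the space of such blocks, the power sums
$$
\pi_{ik}:=\tfrac1k\operatorname{tr}(N_i+v_i)^k,\qquad k=1,\dots,s_i,
$$
have the linearly independent differentials $\operatorname{tr}(N_i^{k-1}v_i)$ at $0$. So they are local coordinates. By Newton's identities, so are the coefficients of $p_i(z):=\det(zI-N_i-v_i)$. By (2.6),
$$
\langle Y,v\rangle=\operatorname{Re}\sum_{i,k}y_{ik}\pi_{ik}+O(|v|^2).\tag{5.1}
$$
This expansion does not use the trace conditions in the definition of $\mathcal S$.

The sign conditions in parts (i) and (ii) of the next lemma go back to [9]. Part (iii) is the source of the $\mathcal V$-index.

**LEMMA 5.2.** *Let $Y$ be split.*

(i) *If $Y$ is essential, there is $\gamma>0$ such that $h_0(v)\ge h_0(0)+\gamma|v|$ for all small $v\in\mathcal S_0$.*

(ii) *If some $\operatorname{Re}\theta_i<0$, then $h_0$ has a deformation near $0$ as in Lemma 4.1(iv).*

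(iii) *If $0$ is isolated for $h$, then it is isolated for $h_0$, and $\operatorname{Ind}(h,0)=\mathbb S^\nu\wedge\operatorname{Ind}(h_0,0)$.*

*Proof.* (i) Let $\tilde v=v-(\psi(v)-\psi(0))P_{\rm act}$, which tends to $0$ with $v$. Since $\operatorname{tr}Y=1$, we have $h_0(v)-h_0(0)=-\langle Y,\tilde v\rangle$. Also $|v|=O(|\tilde v|)$, because $v$ is obtained from $\tilde v$ by removing its trace.

The eigenvalues $z_{ij}$ of $N_i+\tilde v_i$ are small. They satisfy $\operatorname{Re}z_{ij}\le0$ and $\sum_j\operatorname{Im}z_{ij}=0$. In particular they are real when $s_i=1$. Put
$$
\delta:=\sum_{i,j}\big(-\operatorname{Re}z_{ij}+(\operatorname{Im}z_{ij})^2\big).
$$
The power sums of $\tilde v$ satisfy
$$
\pi_{i1}=\sum_j\operatorname{Re}z_{ij},\qquad \pi_{i2}=-\tfrac12\sum_j(\operatorname{Im}z_{ij})^2+o(\delta),\qquad \pi_{ik}=o(\delta)\quad(k\ge3).
$$
Hence $|\tilde v|=O(\delta)$, and (5.1) gives
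$$
-\langle Y,\tilde v\rangle=\sum_{i,j}\mu_i(-\operatorname{Re}z_{ij})+\tfrac12\sum_{i:\,s_i\ge2}\operatorname{Re}\theta_i\sum_j(\operatorname{Im}z_{ij})^2+o(\delta).
$$
The right side is at least a positive multiple of $\delta$, which proves (i).

(ii) Define $\eta(v,t)$ by replacing $p_i$ with $p_i+tp_i''$. If $\mathbb F=\mathbb R$ and $\lambda_i$ is not real, do the same on the conjugate block. Traces are unchanged, so $\eta(v,t)\in\mathcal S_0$.

If $z$ lies strictly to the right of all roots of a nonconstant polynomial $p$, then $\operatorname{Re}(p'(z)/p(z))>0$. So $p(z)+\kappa p'(z)\ne0$ for every imaginary $\kappa$. Apply this twice, with $\kappa$ equal to each of the square roots of $-t$. It follows that the largest real part of the roots of $p_i+tp_i''$ does not exceed that of $p_i$. Thus $\psi(\eta(v,t))\le\psi(v)$.

At $v=0$ we have $p_i=z^{s_i}$. So at $(v,t)=(0,0)$ the $t$-derivative of $\pi_{i2}$ is $-s_i(s_i-1)$, and those of the other $\pi_{ik}$ vanish. By (5.1), the $t$-derivative of $\langle Y,\eta(v,t)\rangle$ there is a positive multiple of $-\operatorname{Re}\theta_i$. It remains positive nearby. Hence $h_0(\eta(v,t))<h_0(v)$ for small $v$ and small $t>0$.

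(iii) If no eigenvalue is pinned, then $\mathcal S_0=\mathcal S$ and $\nu=0$. Otherwise, let $E_1,\dots,E_r$ be the subspaces belonging to the pinned eigenvalue. Consider the matrices that act as nonzero real scalars $a_1,\dots,a_r$ on these subspaces and as the identity on the other generalized eigenspaces. They commute with $\bar X$, $N'$ and $Y$. So conjugation by them preserves $\mathcal S$ and $h$. It multiplies the $(i,j)$ block of $v$ by $a_i/a_j$.

The choices $a_j=\pm1$ give a finite group with fixed subspace $\mathcal S_0$. The choices $a_j=e^{jt}$ give a one-parameter group $e^{tK}$ with $\ker K=\mathcal S_0$, for which $S_+$ consists of the blocks $(i,j)$ with $i>j$.

Such a block is an arbitrary real linear map intertwining two nilpotent Jordan blocks of sizes $s_j$ and $s_i$. These maps form a space of dimension $\min(s_i,s_j)$. So $\dim S_+=\nu$, and Lemma 4.2 applies. □

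### 5.3. Multipliers with an eigenvalue outside $[0,\infty)$.

Such multipliers need not be split. We treat them by smoothing.

**LEMMA 5.3.** *Let $\bar x$ be stationary, and suppose its multiplier has an eigenvalue outside $[0,\infty)$. Then $f$ has a deformation near $\bar x$ as in Lemma 4.1(iv).*

*Proof.* For $\alpha(Z)<0$, let $R$ and $Q$ be the positive definite solutions of
$$
Z^*R+RZ=-I,\qquad ZQ+QZ^*=-I.\tag{5.2}
$$
Put $\beta(Z):=\int_0^\infty|e^{tZ}|^2dt=\operatorname{tr}R=\operatorname{tr}Q$. Differentiating (5.2) gives $D\beta(Z)=2\langle QR,\cdot\rangle$. Evaluating this in the direction $I$ gives $\operatorname{tr}(QR)=\int_0^\infty t|e^{tZ}|^2dt$.

Following [20], let $\alpha_\varepsilon(X)$ be the unique $a>\alpha(X)$ with $\beta(X-aI)=1/\varepsilon$. It exists because $|e^{tZ}|\ge e^{t\alpha(Z)}$. It is smooth in $(X,\varepsilon)$ and decreases to $\alpha(X)$ as $\varepsilon\downarrow0$, locally uniformly by Dini's theorem. With $Z=X-\alpha_\varepsilon(X)I$, its derivative is $\langle G,\cdot\rangle$, where
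$$
G=QR/\operatorname{tr}(QR).
$$
The eigenvalues of $G$ are positive and sum to one.

Now let $X\to\bar X$ and $\varepsilon\downarrow0$. Then $Z$ stays bounded while $\beta(Z)=1/\varepsilon\to\infty$. The integral of $|e^{tZ}|^2$ over any fixed bounded interval stays bounded, so $\varepsilon\operatorname{tr}(QR)\to\infty$. Since $|Q|,|R|\le1/\varepsilon$, (5.2) gives
$$
[X,G]=(Q-R)/\operatorname{tr}(QR)\to0 .
$$
Let $\tilde P_{\rm in}$ be as in Lemma 2.2. There are constants $C,\kappa>0$ such that eventually $|e^{tZ}|\le Ce^{\kappa t}$ and $|e^{tZ}\tilde P_{\rm in}|\le Ce^{-2\kappa t}$ for all $t\ge0$. So $R\tilde P_{\rm in}=\int_0^\infty e^{tZ^*}e^{tZ}\tilde P_{\rm in}\,dt$ is bounded, and $G\tilde P_{\rm in}\to0$.

Put $f_\varepsilon=\alpha_\varepsilon\circ A$. We claim that $|\nabla f_\varepsilon(x)|\ge\gamma$ for some $\gamma>0$, all $x$ near $\bar x$ and all small $\varepsilon$. If not, there are $x_k\to\bar x$ and $\varepsilon_k\downarrow0$ whose matrices $G_k$ satisfy $\langle G_k,DA(x_k)\,\cdot\rangle\to0$.

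Suppose the $G_k$ have a cluster point. It commutes with $\bar X$, vanishes on the inactive subspace, has trace one, and has its spectrum in $[0,\infty)$. So it belongs to $\mathcal Y(\bar X)$. It also satisfies (2.4), so it is the multiplier, contrary to the hypothesis.

Otherwise $|G_k|\to\infty$. A cluster point of $G_k/|G_k|$ is then a nonzero nilpotent matrix that commutes with $\bar X$ and vanishes on the inactive subspace. It annihilates both $T(\bar X)$ and the range of $DA(\bar x)$, contrary to transversality. This proves the claim.

Choose $\varepsilon(t)>0$, continuous for small $t>0$, with $0\le f_{\varepsilon(t)}-f\le\gamma t/2$ near $\bar x$. Let $\eta(x,t)$ be the point reached from $x$ by following $-\nabla f_{\varepsilon(t)}/|\nabla f_{\varepsilon(t)}|$ for time $t$. Then $|\eta(x,t)-x|\le t$, so $\eta$ extends continuously to $t=0$. Finally,
$$
f(\eta(x,t))\le f_{\varepsilon(t)}(x)-\gamma t\le f(x)-\gamma t/2 .\qquad\square
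$$

These lemmas combine to give the index formula.

**THEOREM 5.4.** *Let $\bar x$ be a nondegenerate stationary point of the spectral abscissa $f$ of a smooth real or complex family. Then there is no other stationary point near $\bar x$, and the following hold:*

(i) *If the multiplier is essential, then $\operatorname{Ind}(f,\bar x)=\mathbb S^{\iota(\bar x)}$, with $\iota(\bar x)$ given by (1.1).*

(ii) *Otherwise $\operatorname{Ind}(f,\bar x)$ is trivial.*

*Proof.* By Lemma 2.3 the multiplier $Y$ is isolating in both cases, so Lemma 5.1 applies. If $Y$ is split, then together with Lemma 5.2(iii) it gives
$$
\operatorname{Ind}(f,\bar x)=\mathbb S^k\wedge\mathbb S^\nu\wedge\operatorname{Ind}(h_0,0).
$$
If $Y$ is essential, the last factor is $\mathbb S^0$, by Lemmas 5.2(i) and 4.1(iii). If some $\operatorname{Re}\theta_i<0$, it is trivial, by Lemmas 5.2(ii) and 4.1(iv). In the remaining case $Y$ has an eigenvalue outside $[0,\infty)$, and Lemmas 5.3 and 4.1(iv) apply. □

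*Example* **(continuation of Example 3.3).** At the origin $\mathcal U=\{0\}$, so there is no curvature information. The theorem gives the index $\mathbb S^1$, that of a pass.

The limiting subdifferential does not detect this point. Every regular subgradient $g$ of $\sqrt{\max(\Delta,0)}$ satisfies $g_1^2+4g_2g_3\in\{0,1\}$. Indeed, the value is $1$ where $\Delta>0$. On the punctured cone $\Delta=0$, $g$ is a multiple of $\nabla\Delta$ and the value is $0$. Elsewhere $g=0$.

So every limiting subgradient of $f$ at $0$ satisfies $(g_1+\frac12)^2+4g_2g_3\in\{0,1\}$, which excludes $g=0$. On the other hand, $(\frac12,0,0)$ and $(-\frac32,0,0)$ are limits of gradients along the $x_1$-axis. Thus $0$ does belong to the Clarke subdifferential, which is the one used in [18].

## 6. Generic families; Morse inequalities.

Call $A$ a *Morse family* if it is transversal everywhere and all of its stationary points are nondegenerate. We first show that this is the typical case, by a Sard argument of the kind used in [12].

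**THEOREM 6.1.** *Let $A:\Omega\to\mathbb M$ be smooth. For Lebesgue almost every $(C,g)\in\mathbb M\times\mathbb R^p$, the family*
$$
A(x)+C+(g^\top x)I
$$
*is a Morse family. In particular, almost every affine family is a Morse family.*

*Proof.* Adding a real multiple of $I$ to $X$ does not change its type, $T(X)$, $\mathcal Y(X)$ or the classes of multipliers. Also $I\in T(X)$.

By parametric transversality, for almost every $C$ the family is transversal everywhere, whatever $g$ is. For such a $C$, the function $\alpha(A(x)+C)$ is smooth on each of the finitely many active manifolds. By Sard's theorem, for almost every $g$, adding $g^\top x$ makes all of its critical points on these manifolds nondegenerate. The exceptional sets are projections of Borel sets, hence measurable, so Fubini's theorem applies. This takes care of transversality and of $H$.

It remains to consider the multipliers. For each type manifold $\mathcal M$, the set
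$$
\Lambda_{\mathcal M}:=\{(X,Y):X\in\mathcal M,\ Y\in\mathcal Y(X)\}
$$
is a semialgebraic manifold of dimension $\dim_{\mathbb R}\mathbb M$. A pair that is not isolating lies in $(\operatorname{cl}\Lambda_{\mathcal M'})\setminus\Lambda_{\mathcal M'}$ for another type $\mathcal M'$. That set has smaller dimension [4, Section 2.8]. So such pairs form a null set in $\Lambda_{\mathcal M}$.

Next fix $X$. If $Y\in\mathcal Y(X)$ is neither essential nor removable, then its spectrum is in $[0,\infty)$ and one of the following holds:

(a) $Y$ is singular on the active subspace;

(b) some active eigenvalue is derogatory and not pinned, and on its generalized eigenspace $Y$ has a real characteristic polynomial;

(c) on the generalized eigenspace of the pinned eigenvalue, $Y$ has fewer distinct eigenvalues than $X$ has Jordan blocks;

(d) $Y$ is split and some $\operatorname{Re}\theta_i=0$.

Each of (a), (b), (c) defines a real algebraic subset of $\mathcal Y(X)$. These subsets are proper, as is shown by matrices $Y$ that are scalar on each Jordan block. For (a) and (c), take distinct positive scalars on the blocks of each eigenvalue. For (b), take two of the scalars to be nonreal, with different real parts and with imaginary parts that cancel in the trace.

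For (d), the line $Y+tN$, $t\in\mathbb R$, lies in $\mathcal Y(X)$, and moving along it adds $t$ to every $\theta_i$. So each line in the direction $N$ contains only finitely many points that satisfy (d).

Therefore the pairs for which $Y$ is neither essential, nor removable and isolating, form a null set in $\Lambda_{\mathcal M}$.

Finally, consider the set of $(x,X,Y,g)\in\Omega\times\Lambda_{\mathcal M}\times\mathbb R^p$ such that
$$
\langle Y,DA(x)w\rangle+g^\top w=0\quad\text{for all }w\text{ tangent to }\Omega\text{ at }x.
$$
It is an affine bundle of rank $p-d$ over $\Omega\times\Lambda_{\mathcal M}$. So it has the same dimension as $\mathbb M\times\mathbb R^p$, and the smooth map $(x,X,Y,g)\mapsto(X-A(x),g)$ sends null sets to null sets. Every $(C,g)$ that gives a stationary point with an exceptional multiplier lies in the image of such a null set.

The statement about affine families follows from Fubini's theorem. □

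We can now describe how the sublevel sets $\Omega^a:=\{x\in\Omega:f(x)\le a\}$ change. Homology has integer coefficients.

**THEOREM 6.2.** *Let $A$ be a Morse family. Suppose that $a<b$ are not values of $f$ at stationary points, and that $f^{-1}[a,b]$ is compact. Then this set contains finitely many stationary points. Let $x^1,\dots,x^m$ be the essential ones. The following hold:*

(i) *If $f^{-1}[a,b]$ contains no stationary point, then $\Omega^a$ is a deformation retract of $\Omega^b$.*

(ii) *If all of its stationary points have the same value, then*
$$
\Omega^b/\Omega^a\ \simeq\ \mathbb S^{\iota(x^1)}\vee\cdots\vee\mathbb S^{\iota(x^m)},
$$
*where an empty wedge is a point.*

(iii) *In all cases there is a polynomial $r$ with nonnegative integer coefficients such that*
$$
\sum_{j=1}^m z^{\iota(x^j)}=\sum_k\operatorname{rank}H_k(\Omega^b,\Omega^a)\,z^k+(1+z)\,r(z).\tag{6.1}
$$

*Proof.* The set of stationary points is closed by Lemma 2.2 and discrete by Theorem 5.4. This gives finiteness.

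Patch local descent fields on the complement of this set. Rescale the result so that it extends smoothly by zero, and cut it off away from $f^{-1}[a,b]$ to get a flow.

In case (i), every orbit starting in $f^{-1}[a,b]$ reaches the level $a$. Since $f$ decreases strictly, it does so at a time that depends continuously on the starting point. This gives the retraction.

In case (ii), $(f^{-1}[a,b],f^{-1}(a))$ is an index pair. A complete orbit in $f^{-1}[a,b]$ has stationary points at both ends. They have equal values, so the orbit is constant. Hence the quotient is homotopy equivalent to the wedge of the indices of the stationary points. These indices are given by Theorem 5.4.

For (iii), divide $[a,b]$ into intervals that contain at most one stationary value each, in their interiors. By (i), each lower sublevel set is a deformation retract of a neighborhood of itself. So the relative homology for each interval is the reduced homology of the quotient in (ii). The long exact sequences of triples now give (6.1). □

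**COROLLARY 6.3.** *For a Morse family the following hold:*

(i) *The local minimizers of $f$ are exactly the essential points at which all active eigenvalues are nonderogatory and $H$ is positive definite.*

(ii) *Let $a,b$ be as in Theorem 6.2, and suppose two path components of $\Omega^a$ are joined in $\Omega^b$. Then $f^{-1}[a,b]$ contains an essential point of one of two kinds:*

  (a) *all active eigenvalues are nonderogatory, and $H$ has exactly one negative eigenvalue;*

  (b) *the family is real, its real active eigenvalue has exactly two Jordan blocks, at least one of which has size one, and $H$ is positive definite.*

(iii) *Suppose $\Omega^0$ is compact. Then the $k$th Betti number of the stability region $\{f<0\}$ is at most the number of essential points of index $k$ in that region. Its Euler characteristic is $\sum(-1)^{\iota(x)}$, summed over all essential points in the region.*

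*Proof.* A local minimizer is stationary, and its index is $\mathbb S^0$ by Lemma 4.1(iii). So it is essential with $\iota=0$. Conversely, at an essential point with $\iota=0$ we have $\mathcal S=\mathcal S_0$. Then (2.3), (2.5) and Lemma 5.2(i) give
$$
f(u,v)\ge f(u,0)+\tfrac12\gamma|v|
$$
near the origin. Since $H$ is positive definite, the point is a local minimizer. This proves (i).

In (ii), $H_1(\Omega^b,\Omega^a)$ has positive rank. So by (6.1) some essential point has index one. By (1.1), (a) and (b) are the only ways for this to happen.

For (iii), take $a<\min f$, and take $b<0$ above all negative stationary values. By Theorem 6.2(i), $\Omega^b$ has the same homology as $\{f<0\}$. Now apply (6.1). □

*Example* **(conclusion of Example 3.3).** This is a Morse family, and $f$ is coercive on $\mathbb R^3$. For $a<-1/48$ and $b>0$, Table 3.1 turns (6.1) into
$$
2+z=1+(1+z).
$$
Without the $\mathcal V$-index, the left side would be $3$, or $2$ if the origin were discarded. Neither is possible.

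The pass can also be seen directly. The function $f$ is positive on $\{x_2x_3\ge0\}\setminus\{0\}$. So every path from $x^+$ to $x^-$ on which $f\le0$ must go through the origin, where $A$ is the zero matrix.

## 7. Conclusion.

For generic real and complex families, Theorem 5.4 classifies every stationary point of the spectral abscissa up to homotopy, with no restriction on Jordan structure. It needs only the multiplier, the $\mathcal U$-Hessian and the sizes of the Jordan blocks.

For complex families, derogatory active eigenvalues contribute nothing, and the $\mathcal U$-Hessian gives the whole index. For real families, the blocks of the real active eigenvalue create $\sum_{i<j}\min(s_i,s_j)$ descending directions in $\mathcal V$. This number measures the downward sharp behavior anticipated in [18], and Theorem 6.2 relates it to the topology of stability regions.

We have not obtained a local normal form for $f$ up to homeomorphism, nor have we treated points where transversality fails. Since Lemma 4.2 depends on the function only through its symmetries, it may also be useful for the spectral radius and for the other ordered real parts of the eigenvalues.
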